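# Counterexamples and sharp gain conditions for decentralized nonlinear estimation under jointly combined persistence of excitation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decentralized nonlinear estimation; Persistence of excitation; Unbalanced graph; Communication noise; Critical gain exponent

**Abstract.** This paper studies the projected consensus+innovation algorithm for nonlinear estimation on a compact convex set, over deterministic time-varying digraphs with noisy links. Wang and Guo (2024) stated that a monotonicity condition and their jointly combined persistence of excitation (**JCPE**) condition give mean square convergence for every gain with $\sum c(k)=\infty$ and $\sum c^2(k)<\infty$. We disprove this with four agents, standard Gaussian noises and any gain $c(k)=(k+1)^{-\alpha}$, $1/2<\alpha<1$. Under a nondegeneracy assumption on the auxiliary matrices, which the counterexamples satisfy, we then determine exactly which gains guarantee convergence. Let $\tau(k)=\sum_{j<k}c(j)$, and let the Jacobians of the measurement functions be $\beta$-Hölder, $0<\beta\le1$. For martingale difference noises with bounded conditional variances, mean square convergence is guaranteed if and only if $\tau(k)^{1/\beta}\sum_{j\ge k}c^2(j)\to0$. Almost sure convergence is guaranteed if and only if $\sum c^2(k)\tau(k)^{1/\beta}<\infty$. For Lipschitz Jacobians the critical exponent is therefore $2/3$. For Jacobians that are only continuous, the exact condition is $\tau(k)=O(\log(1/c(k)))$.

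## 1. Introduction

In a consensus+innovation estimator, each agent moves towards its neighbours' estimates and corrects the result with its own measurement. Kar et al. [4] analysed such estimators for nonlinear observations and imperfect communication. Sahu et al. [9] introduced a projected version for constrained nonlinear least squares. Meng and Li [5] treated fixed unbalanced digraphs with a two-variable algorithm. For linear measurements, Wang et al. [11] combined the graph Laplacians and the observation matrices in one excitation condition. Fu et al. [2] recently used a condition of this type in continuous time with communication noises. Both [11] and [2] require excitation on every window of a fixed length.

Wang and Guo [10] extended this idea to nonlinear measurements by means of symmetric auxiliary matrices $W_i$. Their **JCPE** condition has no windows. It asks only that $\sum_kc(k)\lambda(k)=+\infty$, where $\lambda(k)$ is the least eigenvalue of the symmetrized Laplacian plus the auxiliary matrices, and $\lambda(k)$ may be negative. Theorem 4.1 of [10] asserts that this gives mean square convergence for every Robbins–Monro gain.

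However, a divergent sum of indefinite sign allows long periods of negative excitation. Lyapunov inequalities with indefinite rates are known to need care in the presence of disturbances; see Zhou [12]. This does not decide whether the assertion of [10] is true, because the algorithm has more structure than its Lyapunov inequality. For small gains, its linearization at the true parameter does not increase the largest of the agents' errors, whatever the graph. This paper decides the question. The contributions are as follows.

- We construct a counterexample to [10, Theorem 4.1] with i.i.d. standard Gaussian noises. Every graph in it has a spanning tree, and the **JCPE** sum diverges at the fastest possible order. With $\beta$-Hölder Jacobians, it works for $c(k)=(k+1)^{-\alpha}$ whenever $1/2<\alpha\le(1+\beta)/(1+2\beta)$.
- For compact parameter sets and nondegenerate auxiliary matrices (Assumption 6), we give necessary and sufficient conditions on an arbitrary Robbins–Monro gain for **JCPE** to guarantee convergence. The conditions for mean square and almost sure convergence are different.
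- For compact parameter sets and positive semidefinite $W_i$, we show that no further gain condition is needed and that convergence is also almost sure.

The exponent $(1+\beta)/(1+2\beta)$ also appears in the work of Karatapanis [3], as the threshold for a scalar stochastic approximation to leave an unstable equilibrium with drift $|x|^{1+2\beta}$. Here the true parameter minimizes every agent's loss, so the instability has to be produced by switching. The matching upper bound must also hold for all admissible graph sequences. Our construction uses the ratchet idea of alternating potentials [8]. It is related to the observation of Absil and Kurdyka [1] that a minimizer of a non-analytic function need not be stable for the gradient flow. Nguyen et al. [7] obtained sharp gain conditions under a strictly negative drift, where square summability suffices for finite variance. For general gains we use rare noise shocks, as they do.

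Section 2 formulates the problem. Section 3 gives the Gaussian counterexample, and Section 4 gives the exact gain conditions. The proofs are in Section 5, and Section 6 concludes.

## 2. Problem formulation

Agents $i=1,\dots,N$ observe $z_i(k)=f_i(\theta)+v_i(k)$, where $\theta\in\Theta\subset\mathbb R^n$ is unknown. Write $H_{i,x}$ for the Jacobian of $f_i$ at $x$ and $\|\cdot\|$ for the 2-norm. At time $k$, the link from $j$ to $i$ has weight $a_{ij}(k)\ge0$ and noise $w_{ji}(k)$, with $a_{ii}(k)=0$. Starting from given points $x_i(0)\in\Theta$, the algorithm of [10] is
$$
x_i(k+1)=\mathcal P_\Theta\Big[x_i(k)+c(k)\sum_ja_{ij}(k)\big(x_j(k)+w_{ji}(k)-x_i(k)\big)+c(k)H_{i,x_i(k)}^T\big(z_i(k)-f_i(x_i(k))\big)\Big], \tag{1}
$$
where $\mathcal P_\Theta$ is the Euclidean projection. Let $\mathcal L(k)=\operatorname{diag}(\sum_ja_{ij}(k))-[a_{ij}(k)]$ and $\widehat{\mathcal L}(k)=(\mathcal L(k)+\mathcal L(k)^T)/2$. Let $\mathcal F(k)$ be generated by the stacked noises $v(t),w(t)$, $t\le k$. Put
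$$
\tau(k)=\sum_{j<k}c(j),\qquad R(k)=\sum_{j\ge k}c^2(j).
$$

**Assumption 1.** $\Theta$ is compact and convex, $\theta\in\operatorname{int}\Theta$, and each $f_i$ is $C^1$ on a neighbourhood of $\Theta$.

**Assumption 2.** The weights $a_{ij}(k)$ are deterministic and bounded.

**Assumption 3.** $v(k)$ and $w(k)$ are independent of each other and are martingale differences for $\mathcal F(k)$. Moreover, $\sup_k\mathbb E[\|v(k)\|^2+\|w(k)\|^2\mid\mathcal F(k-1)]<\infty$ a.s.

**Assumption 4.** The gain is deterministic, with $c(k)>0$, $\sum c(k)=\infty$ and $\sum c^2(k)<\infty$.

**Assumption 5.** There are symmetric matrices $W_i$ such that
$$
(x-y)^TW_i(x-y)\le(x-y)^TH_{i,x}^T[f_i(x)-f_i(y)],\qquad x,y\in\Theta, \tag{2}
$$
and, with $\lambda(k)=\lambda_{\min}[\widehat{\mathcal L}(k)\otimes I_n+\operatorname{diag}(W_1,\dots,W_N)]$,
$$
S(k):=\sum_{j<k}c(j)\lambda(j)\to+\infty. \tag{3}
$$

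Condition (3) is the **JCPE** condition. Theorem 4.1 of [10] claims mean square convergence under Assumptions 1–5, also for unbounded $\Theta$. Our positive results use one more assumption.

**Assumption 6.** For each $i$, either $W_i$ is positive semidefinite, or $H_{i,x}$ vanishes on $\ker W_i$ for all $x\in\Theta$.

**Remark 1.** Assumption 6 holds if each $W_i$ is nonsingular. It also holds for sparse $W_i$ that are supported on, and invertible on, the coordinates on which $f_i$ depends. It is no restriction when $\liminf S(k)/\tau(k)>0$, because $W_i$ can then be replaced by a nonsingular $W_i-\delta I_n$ with $\delta>0$ small.

**Remark 2.** Common sensors force $W_i$ to have a negative eigenvalue. Let $f_i(x)=\|x-p\|$ with $p\notin\Theta$ and $n\ge2$. At an interior point $x$, let $u$ be the unit radial vector and $u'$ a unit vector orthogonal to it. For $y=x+su'-s^3u$ with $s>0$ small, the right side of (2) is negative.

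Fix a gain satisfying Assumption 4. A *system* is a choice of all the other data, including $N$ and $n$. Let $\mathcal C_0$ be the class of systems satisfying Assumptions 1–6. For $0<\beta\le1$, let $\mathcal C_\beta\subset\mathcal C_0$ consist of the systems whose Jacobians are $\beta$-Hölder on $\Theta$.

## 3. Case of power gains and Gaussian noises

**Theorem 3.1.** *Let $0<\beta\le1$ and $c(k)=(k+1)^{-\alpha}$, where*
$$
\frac12<\alpha\le\alpha_\beta:=\frac{1+\beta}{1+2\beta}.
$$
*There is a system in $\mathcal C_\beta$ with $N=4$, $n=2$, scalar measurements and i.i.d. standard Gaussian noises such that:*

*(i) the graph switches among four digraphs with unit weights, each having a spanning tree, and $S(k)\ge\tau(k)/10$ for all $k$;*

*(ii) for all initial estimates,*
$$
\limsup_{k\to\infty}\|x_3(k)-\theta\|\ge\tfrac12\ \text{ a.s.},\qquad \limsup_{k\to\infty}\mathbb E\|x_3(k)-\theta\|^2>0.
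$$

*If $\alpha<\alpha_\beta$, the graph is complete outside a set of times of density zero.*

All our counterexamples come from the following family.

**Example 1.** Let $\Theta=[-2,2]^2$ and $\theta=0$, and write $x=(x^{(1)},x^{(2)})$.

*Sensors.* Fix $\psi\in C^\infty(\mathbb R)$ supported in $[1/3,4/3]$, with $\psi(y)=y-1$ on $[2/5,6/5]$. Let $\ell=\sup|\psi'|\ge1$. Take a nonincreasing positive sequence $b_j\to0$ with $b_0=1/(50\ell)$, and set
$$
\varphi_3(y)=\sum_{j\ge0\text{ even}}b_j2^{-j}\psi(2^jy),\qquad \varphi_4(y)=\sum_{j\ge0\text{ odd}}b_j2^{-j}\psi(2^jy). \tag{4}
$$
Within each sum the supports have disjoint interiors. Hence $\varphi_i\in C^1$, $\varphi_i(0)=0$ and $|\varphi_i'|\le1/50$. Only terms with $j\ge J$ are nonzero on $|y|<\frac23 2^{-J}$. Therefore
$$
|\varphi_i\varphi_i'(y)|\le\frac{|y|}{2500}\ \text{ for all }y,\qquad |\varphi_i\varphi_i'(y)|\le\ell^2b_J^2|y|\ \text{ for }|y|<\tfrac23 2^{-J}. \tag{5}
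$$
If $b_j=b_02^{-\beta j}$, the functions $b_j\psi'(2^jy)$ have a common $\beta$-Hölder constant, so $\varphi_i'$ is $\beta$-Hölder. Define
$$
f_1(x)=x^{(1)},\quad f_2(x)=x^{(2)},\quad f_3(x)=\varphi_3(x^{(1)}),\quad f_4(x)=\varphi_4(x^{(1)}).
$$
Then (2) and Assumption 6 hold with $W_1=\operatorname{diag}(1,0)$, $W_2=\operatorname{diag}(0,1)$ and $W_3=W_4=-I_2/2500$.

*Graphs.* Let $\mathcal G_c$ be the complete graph with unit weights. Delete the links from $\{1,2\}$ to $\{3,4\}$ to get $\mathcal G_*$. For $i=3,4$, delete from $\mathcal G_*$ the remaining link into $i$ to get $\mathcal G_i$. In $\mathcal G_i$ we call $i$ the *leader* and $i'=7-i$ the *follower*.

The least eigenvalue of $4I_4-\mathbf 1\mathbf 1^T+\operatorname{diag}(1,0,0,0)$ is $(5-\sqrt{21})/2>0.208$. Thus $\lambda(k)\ge1/5$ under $\mathcal G_c$. Under the other three graphs, Gershgorin's theorem gives $\lambda(k)\ge-2$.

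*Schedule.* The *length* of a set of times is the sum of $c(k)$ over it. An *episode of depth $J$* consists of:

1. a *seeding interval* with graph $\mathcal G_*$, of length at most $\sigma_J:=1/(200\ell^2b_J^2)$;
2. consecutive *stages* $j=J,J-1,\dots,0$, where stage $j$ has length in $[4b_j^{-2},5b_j^{-2}]$ and uses $\mathcal G_3$ for even $j$ and $\mathcal G_4$ for odd $j$.

Its total length is at most $T_J:=6\sum_{j\le J}b_j^{-2}$. Episode $m$ has depth $J_m$ and starts at time $\kappa_m$. Between episodes the graph is $\mathcal G_c$. Write $t_m=\tau(\kappa_m)$ and $r_m=2^{-J_m-1}$. We require $c(k)\le1/2$ from the first episode on, and
$$
t_{m+1}\ge2t_m,\qquad T_{J_m}\le t_m/50. \tag{6}
$$
The episodes then occupy length at most $\tau(k)/25$ before any time $k$. Hence
$$
S(k)\ge\Big(\frac15-\frac{11}{5}\cdot\frac1{25}\Big)\tau(k)\ge\frac{\tau(k)}{10},
$$
and the **JCPE** condition holds.

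**Remark 3.** The leader in stage $j$ cannot distinguish $x^{(1)}=2^{-j}$ from the true value. It moves from about $2^{-j-1}$ to about $2^{-j}$ and takes the follower with it. The two then exchange roles. Communication noise supplies the first displacement.

**Remark 4.** Since $\alpha_\beta\to1$ as $\beta\to0$, Theorem 4.1 of [10] fails for every $\alpha\in(1/2,1)$. Its proof applies [10, Lemma 5.3] to $s_2(k)=2c(k)\lambda(k)-O(c^2(k))$. That lemma requires $s_2(k)\ge0$, which (3) does not provide. The fixed-graph theorem of [10] is not affected.

**Remark 5.** The proof of Theorem 3.1 works with $b_j=b_02^{-\beta j}$ for any $\beta>0$, and then $\varphi_i\in C^s$ for every integer $s<1+\beta$. So there are $C^2$ counterexamples for all $\alpha\in(1/2,2/3)$. For each finite $s$, there are $C^s$ counterexamples when $\alpha$ is close to $1/2$.

## 4. Case of general gains

We say that a system *converges* if $x_i(k)\to\theta$ for all $i$.

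**Theorem 4.1.** *Let the gain satisfy Assumption 4, and let $0<\beta\le1$.*

*(i) Every system in $\mathcal C_\beta$ converges in mean square if and only if*
$$
\tau(k)^{1/\beta}R(k)\to0. \tag{7}
$$

*(ii) Every system in $\mathcal C_\beta$ converges almost surely if and only if*
$$
\sum_kc^2(k)\tau(k)^{1/\beta}<\infty. \tag{8}
$$

*(iii) Every system in $\mathcal C_0$ converges in mean square if and only if*
$$
\tau(k)=O\big(\log(1/c(k))\big). \tag{9}
$$
*The same equivalence holds for almost sure convergence.*

*(iv) Every system in $\mathcal C_0$ whose matrices $W_i$ are all positive semidefinite converges in mean square and almost surely.*

*The counterexamples in (i)–(iii) can be taken from Example 1, with noises independent over time. Those in (ii) and (iii) converge with probability zero.*

For $c(k)=(k+1)^{-\alpha}$ we have $R(k)\asymp k^{1-2\alpha}$. Also $\tau(k)\asymp k^{1-\alpha}$ if $\alpha<1$, and $\tau(k)\asymp\log k$ if $\alpha=1$. This gives the following corollary, which shows that the range of $\alpha$ in Theorem 3.1 is exact.

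**Corollary 4.1.** *Let $c(k)=(k+1)^{-\alpha}$ with $1/2<\alpha\le1$, and let $0<\beta\le1$. In either sense, all systems in $\mathcal C_\beta$ converge if and only if $\alpha>\alpha_\beta$. All systems in $\mathcal C_0$ converge if and only if $\alpha=1$.*

**Remark 6.** Conditions (7) and (8) differ. For $\beta=1$, the gain $c(k)=(k+2)^{-2/3}(\log(k+2))^{-1/3}$ satisfies (7) but not (8).

**Remark 7.** Condition (7) can be read informally as follows. After time $k$, noise can create an error of order $R(k)^{1/2}$. Amplifying it to order one takes length of order $R(k)^{-\beta}$. The excitation accumulated before time $k$ can offset an outage whose length is of order $\tau(k)$. Condition (7) says that such an outage is too short.

## 5. Proofs of Theorem 3.1 and Theorem 4.1

We may assume that the bound in Assumption 3 is deterministic. Indeed, set the noises to zero from the first time their conditional second moment exceeds a constant $B$. This preserves the martingale difference property and changes the trajectory only on an event whose probability tends to zero as $B\to\infty$. Since $\Theta$ is bounded, convergence in probability and in mean square coincide. The independence of $v(k)$ and $w(k)$ is not used in the convergence proofs.

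Below, $C$ denotes constants that may depend on the system, and we often omit the time argument. Define
$$
e_i=x_i-\theta,\qquad u_i=\|e_i\|^2,\qquad V=\sum_iu_i,\qquad g_i=H_{i,x_i}^T[f_i(x_i)-f_i(\theta)],
$$
$$
\gamma_i=e_i^Tg_i,\qquad \Delta=\sum_i(\gamma_i-e_i^TW_ie_i),\qquad \eta_i=\sum_ja_{ij}w_{ji}+H_{i,x_i}^Tv_i,
$$
$$
\chi=\sum_i\Big\|\sum_ja_{ij}(e_j-e_i)-g_i+\eta_i\Big\|^2.
$$
Let $e$ and $\eta$ be the stacked vectors. Each term of $\Delta$ is nonnegative by (2). The sequence $\eta(k)$ is a martingale difference with bounded conditional second moments, and $\chi\le CV+2\|\eta\|^2$.

The matrix $A(k)=I_N-c(k)\mathcal L(k)$ is row stochastic for large $k$. Nonexpansiveness of the projection and the inequality $2e_i^T(e_j-e_i)\le u_j-u_i$ give
$$
u_i(k+1)\le\sum_jA_{ij}u_j-2c\gamma_i+2ce_i^T\eta_i+c^2\chi, \tag{10}
$$
$$
V(k+1)\le(1-2c\lambda)V-2c\Delta+2ce^T\eta+c^2\chi, \tag{11}
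$$
$$
\sqrt{V(k+1)}\le\sqrt V+c\sqrt\chi, \tag{12}
$$
where the right sides are evaluated at time $k$.

Inequality (11) is the estimate of [10] with the term $\Delta$ retained. Inequality (10) gives access to the maximum principle for consensus [6]. We use (10) to show that the error can grow only if $\Delta$ accumulates, and (11) to bound this accumulation by a decrease of $S$. Four lemmas are needed.

**Lemma 5.1.** *Let $A(k)$ be deterministic $N\times N$ matrices whose products $\Phi(t,s)=A(t-1)\cdots A(s)$, with $\Phi(s,s)=I$, satisfy $\|\Phi(t,s)\|\le B$ for $0\le s\le t\le T$. Let $X(0)=0$ and $X(k+1)=A(k)X(k)+d(k)$, where $d(k)$ is a square integrable martingale difference. Then*
$$
\mathbb E\max_{k\le T}\|X(k)\|^2\le C(N,B)\sum_{k<T}\mathbb E\|d(k)\|^2.
$$

**Proof.** We use induction on $N$ and the classical reduction of order. The case $N=0$ is trivial.

Suppose first that $\|\Phi(T,0)\|\ge1/2$. Choose unit vectors $p,q$ with $\sigma=p^T\Phi(T,0)q\ge1/2$. Put $p_k=\Phi(T,k)^Tp$ and $q_k=\Phi(k,0)q/\sigma$. Then
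$$
p_k^Tq_k=1,\quad \|p_k\|\le B,\quad \|q_k\|\le2B,\quad p_{k+1}^TA(k)=p_k^T,\quad A(k)q_k=q_{k+1}.
$$
So $p_k^TX(k)$ is a martingale with increments $p_{k+1}^Td(k)$, and Doob's inequality applies to it. The remainder $X'(k)=X(k)-q_kp_k^TX(k)$ lies in $p_k^\perp$ and satisfies
$$
X'(k+1)=A(k)X'(k)+(I-q_{k+1}p_{k+1}^T)d(k).
$$
In orthonormal bases of the spaces $p_k^\perp$, this is a system of dimension $N-1$ with the same bound $B$. The induction hypothesis settles this case.

In general, let $s_0=0$, and let $s_{m+1}$ be the first $t>s_m$ with $\|\Phi(t,s_m)\|<1/2$, or $T$ if there is none. Put
$$
Y_m=\max_{s_m\le t\le s_{m+1}}\|X(t)-\Phi(t,s_m)X(s_m)\|.
$$
The first case on $[s_m,s_{m+1}-1]$, followed by one step of the recursion, gives $\mathbb EY_m^2\le C\sum_{s_m\le k<s_{m+1}}\mathbb E\|d(k)\|^2$. Whenever $s_{m+1}<T$, we have $\|X(s_{m+1})\|\le\frac12\|X(s_m)\|+Y_m$. Hence $\max_k\|X(k)\|\le(2B+1)\max_mY_m$. The bound $\max_mY_m^2\le\sum_mY_m^2$ completes the proof. □

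Let $\omega$ be nondecreasing and positive on $(0,\infty)$, with $\omega(0+)=0$ and $\|H_{i,x}-H_{i,\theta}\|\le\omega(\|x-\theta\|)$ for all $i$ and $x\in\Theta$. In $\mathcal C_\beta$ we take $\omega(r)=Cr^\beta$.

**Lemma 5.2.** *For each system in $\mathcal C_0$ there are $\mu,\rho_*>0$ such that $-\gamma_i\le\mu^{-1}\omega(\sqrt V)^2\Delta$ for all $i$, whenever $0<V\le\rho_*$.*

**Proof.** We may suppose that $\gamma_i<0$. By (2), $W_i$ is then not positive semidefinite. Write $H=H_{i,\theta}$ and $\omega=\omega(\sqrt V)$, and let $z$ be the orthogonal projection of $e_i$ onto the range of $W_i$. Assumption 6 gives $H_{i,x}e_i=H_{i,x}z$ for all $x\in\Theta$. Therefore
$$
H_{i,x_i}e_i=Hz+p,\qquad f_i(x_i)-f_i(\theta)=Hz+q,\qquad \|p\|,\|q\|\le\omega\|z\|.
$$
Since $\gamma_i=\|Hz+(p+q)/2\|^2-\|(p-q)/2\|^2<0$, we obtain
$$
-\gamma_i\le\omega^2\|z\|^2,\qquad \|Hz\|\le2\omega\|z\|.
$$

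Taking $y=\theta$ and $x\to\theta$ in (2) shows that $H^TH-W_i$ is positive semidefinite. Thus the form $2\|Hz\|^2-z^TW_iz$ is nonnegative, and it vanishes only if $Hz=0$ and $W_iz=0$. On the range of $W_i$ it is therefore at least $2\mu\|z\|^2$, for some $\mu>0$ independent of $i$. Consequently,
$$
\Delta\ge\gamma_i-z^TW_iz\ge(2\mu-9\omega^2)\|z\|^2\ge\mu\|z\|^2,
$$
provided that $9\omega(\sqrt{\rho_*})^2\le\mu$. □

**Lemma 5.3.** *Consider a system in $\mathcal C_0$. Let $K=4N$, let $\nu\ge1$ be an integer, and let $\rho>0$ satisfy $K^\nu\rho\le\rho_*$. Let $k'<k''$, where $A(k)$ is stochastic for $k\ge k'$, and put $Q=\sum_{k'\le k<k''}c^2(k)$. With probability at least $1-CQ/\rho$, where $C$ depends only on the system, both of the following hold.*

*(a) If $V\ge\rho$ throughout $[s,t]\subset[k',k'']$, then*
$$
\log\frac{V(t)}{V(s)}+2\big(S(t)-S(s)\big)+2\sum_{k=s}^{t-1}\frac{c\Delta}{V}\le1. \tag{13}
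$$

*(b) If $k'\le s'<t\le k''$, $V(s')\le\rho$ and $V(t)>K^\nu\rho$, then for some $s\in(s',t]$,*
$$
S(s)-S(t)\ge\frac{\nu\mu}{2K\,\omega(\sqrt{K^\nu\rho})^2}-\frac12.
$$

**Proof.** Write $\rho_j=K^j\rho$ and $\bar\omega=\omega(\sqrt{\rho_\nu})$. Let $M$ be the martingale started from zero at $k'$ with increments $2ce^T\eta V^{-1}\mathbf 1_{\{V\ge\rho\}}$. Its variance is at most $CQ/\rho$. For $0\le j<\nu$, define
$$
X^j(k')=0,\qquad X^j(k+1)=A(k)X^j(k)+\big(2ce_i^T\eta_i\big)_{i=1}^N\mathbf 1_{\{V\le\rho_{j+1}\}}.
$$
Products of stochastic matrices have norm at most $\sqrt N$. Lemma 5.1 thus gives $\mathbb E\max\|X^j\|^2\le C\rho_jQ$, with the maximum over $[k',k'']$. Since $\sum_j\rho_j^{-1}\le2/\rho$, the inequalities of Markov and Doob show that, with probability at least $1-CQ/\rho$,
$$
\sum_{k'\le k<k''}c^2\chi\le\frac\rho8,\qquad \max|M|\le\frac14,\qquad \max\|X^j\|\le\frac{\rho_j}4\quad(0\le j<\nu).
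$$
We work on this event.

For (a), divide (11) by $V$, use $\log x\le x-1$, and sum. The terms involving $\eta$ and $\chi$ contribute at most $1/2+1/8$.

For (b), note first that by (12), $V(k)\le\rho_j$ implies $V(k+1)\le2\rho_j$. Let $s-1$ be the last time before $t$ with $V\le\rho$. For $0\le j<\nu$, let $t_j$ be the first time in $[s,t]$ with $V>\rho_{j+1}$. Let $s_j-1$ be the last time before $t_j$ with $V\le\rho_j$. Then $s\le s_j<t_j$ and $V(s_j)\le2\rho_j$. Also $\rho_j<V\le\rho_{j+1}$ on $[s_j,t_j)$, so these intervals are disjoint.

Iterate (10) over $[s_j,t_j)$. The martingale terms add up to $X^j(t_j)-\Phi(t_j,s_j)X^j(s_j)$. Stochastic matrices preserve order and do not increase the maximum norm. With Lemma 5.2, this gives
$$
4\rho_j<\frac{V(t_j)}N\le\max_iu_i(t_j)\le2\rho_j+\frac{2\bar\omega^2}{\mu}\sum_{k=s_j}^{t_j-1}c\Delta+\frac{\rho_j}2+\frac{\rho_j}8.
$$
Since $V\le K\rho_j$ on this interval,
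$$
\sum_{k=s_j}^{t_j-1}\frac{c\Delta}V\ge\frac{\mu}{2K\bar\omega^2}.
$$
Sum over $j$ and apply (13) on $[s,t]$, where $V(t)\ge V(s)$. □

The last lemma concerns Example 1. Put $y_i=x_i^{(1)}$ for $i=3,4$. For any sequence $d(k)$, let $\xi_i(k)=c(k)\eta_i^{(1)}(k)-d(k)$. During an episode, the update of $y_i$ before projection onto $[-2,2]$ is
$$
y_i(k+1)=y_i+ca_{ii'}(y_{i'}-y_i)-c\varphi_i(y_i)\varphi_i'(y_i)+d+\xi_i. \tag{14}
$$

**Lemma 5.4.** *Consider an episode of depth $J$, and let $r=2^{-J-1}$. Let $d(k)\ge0$ be supported on the seeding interval, with $\sum d(k)=r$. Suppose that, for $i=3,4$, we have $|y_i|\le r/100$ at the start and $|\sum_{k\in I}\xi_i(k)|\le r/100$ for every subinterval $I$ of the episode. Then $y_3\ge1/2$ at the end of the episode.*

**Proof.** We use the following consequence of Abel summation. If $z(s)=0$ and $z(k+1)=(1-\vartheta(k))z(k)+\xi(k)$ with $0\le\vartheta(k)\le1$, then
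$$
|z(t)|\le\max_{s\le l<t}\Big|\sum_{k=l}^{t-1}\xi(k)\Big|.
$$
The bounds below are proved by induction on time. They keep the right side of (14) in $[-2,2]$, so the projection does not affect $y_3$ or $y_4$.

*Seeding.* Let $h(k)=\sum_{l<k}d(l)\in[0,r]$. As long as $|y_i|\le1.2r$, the sensor terms in (14) sum in absolute value to at most $1.2r\ell^2b_J^2\sigma_J<r/100$, by (5). The consensus terms cancel in $(y_3+y_4)/2$, which therefore stays within $0.03r$ of $h$. They multiply $(y_3-y_4)/2$ by $1-2c\in[0,1]$, so this quantity stays within $0.03r$ of zero. Hence $|y_i-h|\le0.06r$, which closes the induction. At the start of stage $j=J$ we have
$$
|2^jy_i-\tfrac12|\le0.05,\qquad i=3,4. \tag{15}
$$

*Stage $j$.* Assume (15) at its start. Let $z$ and $z'$ be the values of $2^jy_i-1$ for the leader and the follower. The interval sums of $2^j\xi_i$ are at most $0.005$ in absolute value. While $z\in[-0.6,0.2]$, the leader satisfies
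$$
z(k+1)=(1-cb_j^2)z+2^j\xi_i.
$$
It starts in $[-0.55,-0.45]$, so it remains in $[-0.555,0.005]$. Once length $3b_j^{-2}$ has elapsed, $|z|\le0.55e^{-3}+0.005<0.033$.

While $|z'|\le1$, the follower satisfies, by (5),
$$
z'(k+1)=(1-c)z'+c(z+\varepsilon)+2^j\xi_{i'},\qquad |\varepsilon(k)|<0.001.
$$
Thus $|z'|<0.6$ throughout. After length $3b_j^{-2}$ has elapsed, a length of at least $3$ remains. At the end of the stage, therefore,
$$
|z'|\le0.6e^{-3}+0.034+0.005<0.1.
$$
Both agents now satisfy $|2^jy_i-1|\le0.1$, which is (15) for stage $j-1$. After stage $0$ we have $y_3\ge0.9$. □

We also need a bound on the error at the start of an episode. By (6), the graph is complete when $0.6t_m\le\tau(k)<t_m$. For large $m$, (11) gives on this range
$$
\mathbb E[V(k+1)\mid\mathcal F(k-1)]\le(1-c/5)V+2c^2\,\mathbb E[\|\eta\|^2\mid\mathcal F(k-1)].
$$
Let $\mathbb P_m$ and $\mathbb E_m$ denote conditioning on the history up to the end of episode $m-1$. Then
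$$
\mathbb E_mV(\kappa_m)\le Ce^{-t_m/20}+C\max\{c(k):0.6t_m\le\tau(k)<t_m\}. \tag{16}
$$
If there is no noise between episodes, the same argument gives $V(\kappa_m)\le Ce^{-t_m/20}$ on every path.

**Proof of Theorem 3.1.** Use Example 1 with $b_j=b_02^{-\beta j}$, so that $\sigma_{J_m}\asymp T_{J_m}\asymp r_m^{-2\beta}$. We first fix a large constant $D$ and then take $\kappa_1$ large. The constants $C$ in this proof do not depend on $D$ or $m$.

Choose $\kappa_m$ with $t_{m+1}\ge2t_m$, and write $c_m=c(\kappa_m)$. Define $J_m$ by
$$
Dc_m^{1/(2+2\beta)}\le r_m<2Dc_m^{1/(2+2\beta)}.
$$
The inequality $\alpha\le\alpha_\beta$ is equivalent to $\alpha\beta/(1+\beta)\le1-\alpha$. Since $t_m\asymp\kappa_m^{1-\alpha}$,
$$
T_{J_m}\le CD^{-2\beta}\kappa_m^{\alpha\beta/(1+\beta)}\le t_m/50
$$
for large $D$. So (6) holds and (i) follows. Also $c(k)\asymp c_m$ when $0.6t_m\le\tau(k)\le1.02t_m$. If $\alpha<\alpha_\beta$, episode $m$ has $O(T_{J_m}/c_m)=o(\kappa_m)$ steps. As $\kappa_m$ grows at least geometrically, the episodes then have density zero.

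Give the seeding interval a length in $[\sigma_{J_m}/2,\sigma_{J_m}]$, and let $Q_m$ be the sum of $c^2(k)$ over it. Then
$$
Q_m\ge C^{-1}D^{-2-2\beta}r_m^2,\qquad \sum_{k\in\text{episode }m}c^2(k)\le CD^{-2-2\beta}r_m^2. \tag{17}
$$
Put $d(k)=r_mc^2(k)/Q_m$ on the seeding interval. Obtain $\widetilde{\mathbb P}_m$ from $\mathbb P_m$ by giving $w_{34}^{(1)}(k)$ and $w_{43}^{(1)}(k)$ the mean $d(k)/c(k)$ there. The Gaussian likelihood ratio satisfies
$$
\mathbb E_m\Big[\Big(\frac{d\widetilde{\mathbb P}_m}{d\mathbb P_m}\Big)^2\Big]=\exp(2r_m^2/Q_m)\le\exp(CD^{2+2\beta}).
$$

Under $\widetilde{\mathbb P}_m$, the $\xi_i(k)$ in the episode are martingale differences with conditional variances at most $2c^2(k)$. By Doob's inequality and (17), the noise hypothesis of Lemma 5.4 fails with probability at most $CD^{-2-2\beta}$, which is at most $1/4$ for large $D$. By (16), its initial hypothesis fails with probability at most $C(e^{-t_m/20}+c_m)/r_m^2$, which is at most $1/4$ for large $\kappa_1$.

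Let $E_m$ be the event that $y_3\ge1/2$ at the end of episode $m$. Lemma 5.4 gives $\widetilde{\mathbb P}_m(E_m)\ge1/2$. By the Cauchy–Schwarz inequality,
$$
\mathbb P_m(E_m)\ge\tfrac14\exp(-CD^{2+2\beta})>0
$$
uniformly in $m$. This rules out mean square convergence. By Lévy's conditional Borel–Cantelli lemma, $E_m$ occurs infinitely often almost surely. □

**Proof of Theorem 4.1.** *Sufficiency.* Let $k_m$ be the first $k$ with $S(k)\ge2^m$, and let $\Lambda=\sup_k|\lambda(k)|$. For large $m$,
$$
\tau(k_m)\ge2^m/\Lambda,\qquad S(k_{m+1})-S(k_m)\ge2^m-1,\qquad 0\le S\le2^{m+2}+1\ \text{ on }[k_m,k_{m+2}].
$$
Put $\overline Q_m=\sum_{k_m\le k<k_{m+2}}c^2(k)$. Suppose that $\rho$ and $\nu$, which may depend on $m$, satisfy
$$
\rho\ge e^{-2^m},\qquad K^\nu\rho\le\rho_*,\qquad \frac{\nu\mu}{2K\,\omega(\sqrt{K^\nu\rho})^2}\ge2^{m+3}. \tag{18}
$$
Apply Lemma 5.3 on $[k_m,k_{m+2}]$. On its event, $V<\rho$ at some time in $[k_m,k_{m+1}]$. Otherwise (13) and the boundedness of $V$ would give $-2^m-C+2(2^m-1)\le1$, which is false for large $m$. Part (b) and the bounds on $S$ then prevent $V$ from exceeding $K^\nu\rho$ up to time $k_{m+2}$. Hence
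$$
\mathbb P\Big(\max_{k_{m+1}\le k\le k_{m+2}}V(k)>K^\nu\rho\Big)\le C\overline Q_m/\rho. \tag{19}
$$

For (i) and (ii), take $\nu=1$ and $\rho=\varepsilon2^{-m/\beta}$. If $\varepsilon>0$ is small, (18) holds for all large $m$. The right side of (19) is at most $C\tau(k_m)^{1/\beta}\overline Q_m$. Under (7) it tends to zero, so $V\to0$ in probability and hence in mean. Under (8) it is summable, so $V\to0$ almost surely.

For (iii), condition (9) gives $c(k)\le e^{-\delta\tau(k)}$ for some $\delta>0$ and all large $k$. Thus
$$
R(k)\le\sum_{j\ge k}c(j)e^{-\delta\tau(j)}\le Ce^{-\delta\tau(k)}.
$$
Take $\varepsilon=\min\{1,\delta/(2\Lambda)\}$, $\rho=\exp(-\varepsilon2^m)$ and $\nu=\lfloor\varepsilon2^m/(2\log K)\rfloor$. Then $K^\nu\rho\le\sqrt\rho\to0$. Since $\omega(0+)=0$, (18) holds for large $m$. The right side of (19) is at most $C\exp(-\delta2^m/(2\Lambda))$, which is summable. So $V\to0$ almost surely and in mean.

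For (iv), all $\gamma_i$ are nonnegative. The conclusions of Lemmas 5.2 and 5.3 then hold with $\omega$ replaced by an arbitrarily small positive number, and with the same $C$. So (19) holds for large $m$ with $\nu=1$ and any fixed small $\rho$. Since $\sum_m\overline Q_m<\infty$, we get $\limsup V\le K\rho$ almost surely. Let $\rho\to0$.

*Necessity.* Consider Example 1 with a schedule satisfying (6) and $J_m=o(t_m)$. Let $Q_m$ be the sum of $c^2(k)$ over the $m$th seeding interval. Set all noises to zero, except that on the seeding intervals
$$
w_{34}^{(1)}(k)=w_{43}^{(1)}(k)=\zeta(k).
$$
The $\zeta(k)$ are independent. In the $m$th interval, $\zeta(k)$ takes each of the values $\pm r_m/c(k)$ with probability $p(k)/2$ and is otherwise zero, where
$$
p(k)=\frac{c^2(k)}{\max\{r_m^2,2Q_m\}}.
$$
Then $\mathbb E\zeta(k)=0$ and $\mathbb E\zeta^2(k)\le1$, so Assumption 3 holds.

Let $E_m$ be the event that exactly one $\zeta(k)$ in this interval is nonzero, and that it is positive. The events $E_m$ are independent. The $p(k)$ in the interval sum to $\min\{Q_m/r_m^2,1/2\}$, so
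$$
\mathbb P(E_m)\ge\tfrac14\min\{Q_m/r_m^2,\,1/2\}.
$$
For large $m$ we have $V(\kappa_m)\le Ce^{-t_m/20}\le(r_m/100)^2$. On $E_m$, Lemma 5.4 therefore applies with $d=c\zeta$ and $\xi_i=0$, and the episode ends with $y_3\ge1/2$. It follows that:

- if $\limsup Q_m/r_m^2>0$, mean square convergence fails;
- if $\sum Q_m/r_m^2=\infty$, the system converges with probability zero.

It remains to choose the schedules. For (i) and (ii), let $b_j=b_02^{-\beta j}$. Let $q_m$ be the sum of $c^2(k)$ over the block $\{k:2^m\le\tau(k)<2^{m+1}\}$. Condition (7) is equivalent to $2^{m/\beta}q_m\to0$, and (8) is equivalent to $\sum2^{m/\beta}q_m<\infty$.

For large $m$, let $J_m$ be the largest $J$ with $T_J\le2^m/50$. Then $\sigma_{J_m}\asymp2^m$, $r_m^2\asymp2^{-m/\beta}$ and $J_m=O(m)$. The block can be split into a bounded number of intervals of length at most $\sigma_{J_m}$. Use one with the largest sum of $c^2(k)$ as the seeding interval. Then
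$$
Q_m/r_m^2\ge C^{-1}2^{m/\beta}q_m.
$$
If (7) or (8) fails, the corresponding condition on $q_m$ fails along the even or the odd $m$. Keep only the large $m$ of that parity. Since $t_{m+2}\ge2^{m+2}>2t_m$, the resulting schedule satisfies (6). This proves necessity in (i) and (ii).

For (iii), suppose that (9) fails. There are then $\kappa_m\to\infty$ such that $J_m:=\lceil\log_2(1/c(\kappa_m))\rceil=o(t_m)$. Pass to a subsequence, indexed by $m\ge1$, along which $J_m$ is strictly increasing, $t_{m+1}\ge2t_m$, and
$$
6(J_m+1)m^2b_0^{-2}\le t_m/50.
$$
Set $J_0=-1$ and $b_j=b_0/m$ for $J_{m-1}<j\le J_m$. Then $b_j\to0$ and (6) holds. Let the seeding interval be the single time $\kappa_m$. Then $Q_m=c^2(\kappa_m)\ge r_m^2$, so both kinds of convergence fail. □

## 6. Conclusions

The **JCPE** and monotonicity conditions do not make algorithm (1) consistent for every Robbins–Monro gain. For compact parameter sets, deterministic graphs and auxiliary matrices satisfying Assumption 6, conditions (7)–(9) describe exactly the gains for which they do. Among power gains, Lipschitz Jacobians require an exponent above $2/3$, and continuous Jacobians require the exponent $1$.

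Three questions are not settled here. The first is whether Assumption 6 can be removed when $\liminf S(k)/\tau(k)=0$. The second is the exact gain condition for unbounded parameter sets. The third is the exact threshold for sensors smoother than $C^2$, for which Remark 5 gives only a lower bound.
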